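\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hp}{\hat{p}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tih}{\tilde{h}}
\newcommand{\tell}{\tilde{\ell}}
\newcommand{\hbp}{\hat{\mathbf{p}}}
\newcommand{\tbq}{\tilde{\mathbf{q}}}
\newcommand{\tby}{\tilde{\mathbf{y}}}
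\newcommand{\eps}{\epsilon}
\newcommand{\hn}[1]{\lVert #1 \rVert_{\CH}}
\DeclareMathOperator{\E}{E}

\title{A short proof of the utility bound for\\ label differential privacy via clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Esfandiari, Mirrokni, Syed and Vassilvitskii, which bounds the excess risk of a model trained on labels that were privately resampled within clusters. We write their modified loss in closed form, and we view the empirical label distribution of a cluster as the average of a random shuffle of its labels. The theorem then follows from the triangle inequality and ordinary uniform convergence for the unmodified loss. The argument covers the same mechanism with all of its parameters, and it improves both terms of the bound by a factor of $K$, the number of classes.
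\end{abstract}

\section{Introduction}

In many learning problems the features are public and only the labels need protection. For this setting, known as \emph{label differential privacy} \citep{chaudhuri}, Esfandiari, Mirrokni, Syed and Vassilvitskii \citep{emsv} proposed a mechanism that exploits a clustering of the features. It privately estimates the label distribution of each cluster, replaces a random fraction of the labels by draws from these estimates, and releases the result with a loss function adjusted for the noise. Their main theorem \citep[Theorem 2]{emsv} bounds the excess risk of the hypothesis that minimizes this loss on the released data.

Two features of the mechanism complicate its analysis. The modified loss is defined through a matrix inverse. Also, each noisy label depends on every true label in its cluster, so the released examples are not independent. One could remove this dependence by replacing each empirical cluster distribution with its population counterpart. With $K$ classes and clusters of size $s$, however, this can cost order $\sqrt{K/s}$ in total variation, and the theorem allows no such term.

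We handle each difficulty with an exact identity. The matrix is a rank-one perturbation of a multiple of the identity, so its inverse can be written down. The empirical label distribution of a cluster is the expected result of shuffling the labels within that cluster, and once the features and the shuffle are fixed, the shuffled labels are independent.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{c|c|c}
Analysis & Sampling term & Residual term\\
\hline
Esfandiari \emph{et al.}\ \citep{emsv} & $\frac{K}{1-\beta}\sqrt{\frac{d\log(1/\gamma)}{n}}$ & $\frac{K|\beta-\lambda|}{1-\beta}\left(\phi+\frac{K\sigma}{s}+K\tau\right)$\\
\hline
Theorem \ref{thm:main} & $\frac{1}{1-\beta}\sqrt{\frac{d+\log(1/\gamma)}{n}}$ & $\frac{|\beta-\lambda|}{1-\beta}\left(\phi+\frac{K\sigma}{s}+K\tau\right)$
\end{tabular}
\caption{Excess risk of Algorithm \ref{alg:central} with parameters $\tau,\sigma,\lambda,\beta$, up to universal constants. Here $n$ is the sample size, $d$ the dimension, $\gamma$ the failure probability, $s$ the smallest cluster size and $\phi$ the cluster heterogeneity.}
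\label{tab:results}
\end{table}

\medskip
{\bf Our contributions:} Table \ref{tab:results} compares the two bounds.
\begin{itemize}\itemsep=0in
\item In Section \ref{sec:central} we state the utility theorem without its leading factors of $K$, and we derive its consequences for uniform and cluster-based randomized response.
\item In Appendix \ref{app:proof} we give the complete proof, which consists of two short lemmas and one decomposition. It needs no singular value estimate, no auxiliary family of risks, and no complexity bound for the modified loss.
\end{itemize}

\section{Related work}

The closest work is \citep{emsv}, which contains the only earlier proof of the theorem that we know of. We refer to its results by their numbers in the arXiv version. The mechanism and the notion of heterogeneity are due to its authors, as is the idea of splitting the bias at the empirical cluster distribution. Our Lemma \ref{lem:clip} condenses their well-definedness theorem and their bound on cluster distortion. They also mention within-cluster permutations, as a possible alternative privacy mechanism. Javanmard, Mirrokni and Pouget-Abadie \citep{javanmard} adapt the mechanism to randomized experiments and study the variance of a treatment effect estimator.

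Correcting a loss by inverting the label noise is due to Natarajan \emph{et al.}\ \citep{natarajan}; see Patrini \emph{et al.}\ \citep{patrini} for the multiclass version. The inverse we use is a standard case of the Sherman--Morrison formula, recorded for uniform randomized response in \citep{ruiz}, for example. Ghazi \emph{et al.}\ \citep{ghazi} prove generalization bounds for a debiased loss under randomized response, and Chua \emph{et al.}\ \citep{chua} obtain tight rates for convex losses under local label privacy. Those upper bounds concern labels that are randomized independently of one another.

Writing a dependent sum as an average, over permutations, of independent sums is Hoeffding's device for U-statistics \citep{hoeffding}. Cl\'emen\c{c}on, Lugosi and Vayatis \citep{clemencon} combine it with Jensen's inequality to analyze empirical risk minimization for ranking. Lemma \ref{lem:shuffle} applies that idea to the permutations that preserve a clustering.

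\section{Preliminaries}

We work in the model of \citep{emsv}. The dataset $D=((x_1,y_1),\dots,(x_n,y_n))$ consists of independent draws from a distribution $\CP$ on $\CX\times\CY$, where $\CY$ has $K\ge2$ elements. A fixed clustering assigns each $x\in\CX$ to a cluster $c_x$. For $(X,Y)\sim\CP$, we write $p(\cdot|x)$ and $p(\cdot|c)$ for the law of $Y$ given $X=x$ and given $c_X=c$. Cluster $c$ contains $n_c$ of the examples in $D$, and $\hp_c$ is the empirical distribution of their labels. Clusters with $n_c=0$ play no role in training, and we ignore them. Distributions on $\CY$ are vectors in $\mathbb{R}^{\CY}$, with $\ell_1$ norm $|\cdot|_1$, and $e_y$ is the point mass at $y$.

Fix a hypothesis class $\CH$ and a loss $\ell:\CH\times\CX\times\CY\to[0,1]$. The \emph{risk} of $h$ is $R(h)=\E[\ell(h,X,Y)]$. As usual, we assume that empirical minimizers exist and that minimizers and suprema are measurable.

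A class $\CF$ of $[0,1]$-valued functions has \emph{dimension at most $d$}, where $d\ge1$, if for every $\alpha\in(0,\frac12]$ it has an $\alpha$-cover of size at most $\alpha^{-d}$ in the empirical $L_2$ metric of any finite sample. Throughout, $d=\dim(\CH,\ell)$ is the dimension of $\{(x,y)\mapsto\ell(h,x,y):h\in\CH\}$. The definition in \citep{emsv} leaves the metric and the scale implicit. Both that proof and ours use the dimension only through the following textbook bound.

\begin{fact}[Uniform convergence]\label{fact:uc}
Let $\CF$ have dimension at most $d$, and let $a_1,\dots,a_n$ be independent, not necessarily identically distributed. Then $Z=\sup_{f\in\CF}\left|\frac1n\sum_i\big(f(a_i)-\E f(a_i)\big)\right|$ satisfies
\[
\E Z\le C_0\sqrt{d/n}
\qquad\text{and}\qquad
\Pr[Z>\E Z+t]\le e^{-2nt^2}\quad\text{for all }t\ge0,
\]
where $C_0$ is a universal constant.
\end{fact}

The first inequality is symmetrization followed by Dudley's entropy bound \citep[Lemma 2.3.6 and Corollary 2.2.8]{vdvw}, and the second is McDiarmid's inequality \citep{mcdiarmid}. We use them in terms of the norms $\|Z\|_r=(\E|Z|^r)^{1/r}$. For an integer $k\ge1$, integrating the tail gives $\E[(Z-\E Z)_+^{2k}]\le k!/(2n)^k\le(k/n)^k$, and so
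\begin{equation}\label{eq:moment}
\|Z\|_{2k}\le C_0\sqrt{d/n}+\sqrt{k/n}.
\end{equation}

\section{Centralized mechanism}
\label{sec:central}

Algorithm \ref{alg:central} restates the mechanism of \citep{emsv} in vector notation. It has two sources of randomness: the Laplace variables $\bz=(z_{y,c})$, and the seeds $U=(U_1,\dots,U_n)$ used to draw the noisy labels. The seeds are independent of one another and of $(D,\bz)$.

\begin{algorithm}[ht]
\caption{Centralized mechanism of Esfandiari \emph{et al.}}
\label{alg:central}
{\bf Parameters:} $\tau\in[0,\frac1K]$, $\sigma\ge0$, $\lambda\in[0,1]$, $\beta\in[0,1)$. \qquad {\bf Input:} Dataset $D$.
\begin{enumerate}\itemsep=2pt
\item \emph{Perturb and clip.} For each cluster $c$ and label $y$, independently draw $z_{y,c}\sim\mathrm{Laplace}(\sigma/n_c)$ and set $q_c(y)=\max\{\tau,\min\{1,\hp_c(y)+z_{y,c}\}\}$.
\item \emph{Renormalize.} Let $\Delta_c=1-\sum_yq_c(y)$. Let $\xi_c(y)=q_c(y)-\tau$ if $\Delta_c<0$, and $\xi_c(y)=1-q_c(y)$ otherwise. Set $\tq_c=q_c+\Delta_c\,\xi_c/|\xi_c|_1$.
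\item \emph{Resample.} For each $i$, use $U_i$ to draw $\ty_i$ from $(1-\lambda)e_{y_i}+\lambda\tq_{c_{x_i}}$.
\item \emph{Modify the loss.} With $Q_c=(1-\beta)I+\beta\,\tq_c\mathbf{1}^\top$, set $\tell(h,x,y)=\sum_{y'}Q_{c_x}^{-1}[y',y]\,\ell(h,x,y')$.
\end{enumerate}
{\bf Output:} The examples $(x_1,\ty_1),\dots,(x_n,\ty_n)$ and the loss $\tell$.
\end{algorithm}

The quality of the clustering enters the bound through one number.

\begin{defn}[Cluster heterogeneity \citep{emsv}]
$\phi=\E\big|p(\cdot|X)-p(\cdot|c_X)\big|_1$.
\end{defn}

The original theorem averages over $\bz$ and holds with high probability over $D$. It does not say whether the seeds $U$ belong to the average or to the probability, so we prove both versions.

\begin{thm}[Centralized utility]\label{thm:main}
Run Algorithm \ref{alg:central} on $D\sim\CP^n$, and let $\tih$ minimize $\sum_i\tell(h,x_i,\ty_i)$ over $h\in\CH$. Let $\CG$ be either $D$ or $(D,U)$, and let $\gamma\in(0,1)$. With probability at least $1-\gamma$ the following holds: if every cluster in $D$ has size at least $s$, then
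\[
\E[R(\tih)\mid\CG]-\inf_{h\in\CH}R(h)\le\frac{C}{1-\beta}\sqrt{\frac{d+\log\frac1\gamma}{n}}+\frac{4|\beta-\lambda|}{1-\beta}\left(\phi+\frac{K\sigma}{s}+K\tau\right).
\]
Here $C$ is a universal constant.
\end{thm}

\subsection{Discussion}

Theorem \ref{thm:main} implies Theorem 2 of \citep{emsv}, the first row of Table \ref{tab:results}, with a factor of $K$ to spare. Indeed, $d+\log\frac1\gamma\le3d\log\frac1\gamma$ under the usual conventions $d\ge1$ and $\gamma\le\frac12$. The original proof relies on such conventions too, when it merges $\sqrt{d/n}$ and $\sqrt{\log(1/\gamma)/n}$ into a single term.

The privacy analysis is a separate composition argument from \citep{emsv}, which we recall in order to state the corollaries. A mechanism is \emph{$\eps$-label differentially private} if changing one label changes the probability of any set of outputs by a factor of at most $e^\eps$. Such a change moves one vector $\hp_c$ by $2/n_c$ in $\ell_1$, so it changes the density of the perturbed histograms by a factor of at most $e^{2/\sigma}$. Given those histograms, it changes the probability of any sequence of noisy labels by a factor of at most $1+\frac{1-\lambda}{\lambda\tau}$. The privacy parameter is therefore at most $\frac2\sigma+\log(1+\frac{1-\lambda}{\lambda\tau})$.\footnote{Theorem 1 of \citep{emsv} has $1/\sigma$ as its first term. The argument gives $2/\sigma$ because two histogram entries change. This constant does not affect the utility theorem or the two corollaries in that paper.} In both parameter settings below, which come from \citep{emsv}, the logarithm equals $\eps$.

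\begin{cor}[Uniform randomized response]\label{cor:uniform}
Let $\eps>0$, $\tau=\frac1K$ and $\beta=\lambda=\frac{K}{K-1+e^\eps}$. Algorithm \ref{alg:central} is $\eps$-label differentially private, and with probability at least $1-\gamma$ over the data and the mechanism,
\[
R(\tih)-\inf_{h\in\CH}R(h)\le C\left(1+\frac{K}{e^\eps-1}\right)\sqrt{\frac{d+\log\frac1\gamma}{n}}.
\]
\end{cor}

Here every $\tq_c$ is uniform by Lemma \ref{lem:clip}, so the histograms cost no privacy and $\tih$ depends only on $(D,U)$. The bound is Theorem \ref{thm:main} with $\CG=(D,U)$. For $\eps<1$ its prefactor is $O(K/\eps)$, as stated in \citep[Corollary 1]{emsv}. Substituting into the original theorem gives only $O(K^2/\eps)$.

\begin{cor}[Cluster-based randomized response]\label{cor:cluster}
Let $\eps>0$, $\tau=\phi\in(0,\frac1K]$, $\beta=0$, $\lambda=\frac{1}{1+(e^\eps-1)\phi}$ and $\sigma=\frac1\eps$. Algorithm \ref{alg:central} is $3\eps$-label differentially private. With probability at least $1-\gamma$, if every cluster in $D$ has size at least $\frac1{\eps\phi}$, then
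\[
\E[R(\tih)\mid\CG]-\inf_{h\in\CH}R(h)\le C\sqrt{\frac{d+\log\frac1\gamma}{n}}+\frac{(8K+4)\,\phi}{1+(e^\eps-1)\phi}.
\]
\end{cor}

This follows by substitution and improves \citep[Corollary 2]{emsv} by a factor of $K$. The first term is now the non-private rate for any number of classes.

\subsection{Comparison to the original proof}

The proof in \citep{emsv} has seven lemmas, in addition to a well-definedness theorem. Lemmas 1, 2 and 4 there bound the least singular value of $Q_c$, convert this to a bound on the columns of $Q_c^{-1}$, and deduce that $\tell$ is bounded. The leading factor of $K$ arises in these steps. Lemmas 3 and 6 introduce and compare population risks indexed by $(\beta,\lambda)$, and Lemma 5 controls clipping and renormalization. Lemma 7 treats uniform convergence for the data-dependent loss $\tell$, using Rademacher complexities of absolute convex hulls.

We keep only the content of their Lemma 5 and of well-definedness. The one-line identity \eqref{eq:inverse} replaces the matrix estimates, and the decomposition \eqref{eq:split} with Lemma \ref{lem:shuffle} replaces the rest. Uniform convergence is applied only to a fixed class of functions, on samples that are conditionally independent. We also take the supremum over $h$ before any expectation, so the dependence of $\tell$ and $\tih$ on the data and the noise needs no separate treatment.

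\section{Conclusion}

The utility theorem for the centralized mechanism follows from non-private uniform convergence, once the modified loss is made explicit and cluster histograms are written as averages of shuffles. The number of classes enters only through the perturbation and clipping of the $K$ histogram entries. We have not revisited the peer-to-peer mechanism or the hardness result of \citep{emsv}, and we do not claim that the remaining dependence on $K$ is optimal.

\begin{thebibliography}{99}\itemsep=0pt

\bibitem{chaudhuri}
K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. In \emph{COLT}, 2011.

\bibitem{emsv}
H.~Esfandiari, V.~Mirrokni, U.~Syed and S.~Vassilvitskii. Label differential privacy via clustering. In \emph{AISTATS}, PMLR 151:7055--7075, 2022. arXiv:2110.02159.

\bibitem{javanmard}
A.~Javanmard, V.~Mirrokni and J.~Pouget-Abadie. Improving the variance of differentially private randomized experiments through clustering. In \emph{ICML}, 2025. arXiv:2308.00957.

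\bibitem{natarajan}
N.~Natarajan, I.~Dhillon, P.~Ravikumar and A.~Tewari. Learning with noisy labels. In \emph{NIPS}, 2013.

\bibitem{patrini}
G.~Patrini, A.~Rozza, A.~Menon, R.~Nock and L.~Qu. Making deep neural networks robust to label noise: a loss correction approach. In \emph{CVPR}, 2017.

\bibitem{ruiz}
N.~Ruiz. Lambda-randomization: multi-dimensional randomized response made easy. arXiv:2603.05261, 2026.

\bibitem{ghazi}
B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi and C.~Zhang. Deep learning with label differential privacy. In \emph{NeurIPS}, 2021. arXiv:2102.06062.

\bibitem{chua}
L.~Chua, B.~Ghazi, R.~Kumar, P.~Manurangsi, Z.~Sun and C.~Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

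\bibitem{clemencon}
S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis. Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics}, 36:844--874, 2008. arXiv:math/0603123.

\bibitem{vdvw}
A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\end{thebibliography}

\appendix

\section{Analysis of the centralized mechanism}
\label{app:proof}

Let $\bx=(x_1,\dots,x_n)$. For a sequence $\bu=(u_1,\dots,u_n)$ of vectors in $\mathbb{R}^{\CY}$, define
\[
L_{\bu}(h)=\frac1n\sum_i\sum_yu_i(y)\,\ell(h,x_i,y),
\qquad
\hn{\bu}=\sup_{h\in\CH}|L_{\bu}(h)|.
\]
Then $L_{\bu}$ is linear in $\bu$, and $\hn{\cdot}$ is a seminorm with $\hn{\bu}\le\frac1n\sum_i|u_i|_1$. We use the sequences
\[
\by=(e_{y_i})_i,\qquad \tby=(e_{\ty_i})_i,\qquad \bp=(p(\cdot|x_i))_i,\qquad \hbp=(\hp_{c_{x_i}})_i,\qquad \tbq=(\tq_{c_{x_i}})_i.
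\]

Let $k=\lceil\log\frac1\gamma\rceil$, and let $\eta$ be the right side of \eqref{eq:moment}. Call a random variable $Z\ge0$ \emph{small} if $\|Z\|_{2k}\le\eta$. The deviation in Fact \ref{fact:uc} is small. It is still small if the $a_i$ are only conditionally independent and the means are conditional means, because the bound on $\E Z^{2k}$ can be applied conditionally and then averaged. By Jensen's inequality, taking a conditional expectation does not increase $\|\cdot\|_{2k}$.

\subsection{Noisy cluster label distributions}

\begin{lem}[Clipping and renormalization]\label{lem:clip}
Each $\tq_c$ is a probability distribution with entries in $[\tau,1]$, and $|\tq_c-\hp_c|_1\le2K\tau+2\sum_y|z_{y,c}|$.
\end{lem}

\begin{proof}
We omit the index $c$. The norm $|\xi|_1$ equals $|\Delta|+1-K\tau$ if $\Delta<0$ and $|\Delta|+K-1$ otherwise, so it is positive and at least $|\Delta|$. Step 2 therefore moves each $q(y)$ toward an endpoint of $[\tau,1]$ by at most its distance $\xi(y)$ from that endpoint. The moves sum to $\Delta$, which proves the first claim. They also share a sign, so
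\[
|\tq-q|_1=|\Delta|=\Big|\sum_y\big(\hp(y)-q(y)\big)\Big|\le|q-\hp|_1,
\]
and hence $|\tq-\hp|_1\le2|q-\hp|_1$. Finally, $|q(y)-\hp(y)|\le|z_y|+\tau$, because clipping is $1$-Lipschitz and moves a point of $[0,1]$ by at most $\tau$.
\end{proof}

\subsection{Shuffling within clusters}

\begin{lem}[Cluster averaging]\label{lem:shuffle}
$\hn{\hbp-\by}\le2\phi+V$ for a random variable $V\ge0$ with $\|V\|_{2k}\le6\eta$.
\end{lem}

\begin{proof}
Given $\bx$, and independently of the labels, draw $\pi$ uniformly from the permutations of $\{1,\dots,n\}$ that map each cluster to itself. Write $\bu_\pi=(u_{\pi(i)})_i$, and let $\E_\pi$ denote the average over $\pi$. Since $\pi(i)$ is uniform in the cluster of $i$, we have $\hbp=\E_\pi\by_\pi$. The triangle inequality gives
\begin{equation}\label{eq:shuffle}
\hn{\hbp-\by}\le\E_\pi\hn{\by_\pi-\bp_\pi}+\E_\pi\hn{\bp_\pi-\bp}+\hn{\bp-\by}.
\end{equation}

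Given $(\bx,\pi)$, the pairs $(x_i,y_{\pi(i)})$ are independent, and $y_{\pi(i)}$ has law $p(\cdot|x_{\pi(i)})$. So $\hn{\by_\pi-\bp_\pi}$ is small, and hence so is its average over $\pi$. The same argument with the identity permutation shows that the last term of \eqref{eq:shuffle} is small.

For the middle term, let $g(x)=|p(\cdot|x)-p(\cdot|c_x)|_1\in[0,2]$. Since $x_i$ and $x_{\pi(i)}$ lie in the same cluster,
\[
\hn{\bp_\pi-\bp}\le\frac1n\sum_i\big(g(x_{\pi(i)})+g(x_i)\big)=\frac2n\sum_ig(x_i)\le2\phi+4\,\Big|\frac1n\sum_i\frac{g(x_i)-\phi}{2}\Big|.
\]
As $\E g(x_i)=\phi$, the last absolute value is the deviation for the one-function class $\{g/2\}$, so it is small. Thus \eqref{eq:shuffle} is at most $2\phi$ plus a sum of $1+4+1$ small variables.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We have $Q_ce_y=(1-\beta)e_y+\beta\tq_c$, and $Q_c\tq_c=\tq_c$ because $\tq_c$ sums to one. So for every label $y$,
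\begin{equation}\label{eq:inverse}
Q_c(e_y-\beta\tq_c)=(1-\beta)e_y.
\end{equation}
Hence $Q_c$ is invertible, and column $y$ of its inverse is $(e_y-\beta\tq_c)/(1-\beta)$. The objective $\tilde R(h)=\frac1n\sum_i\tell(h,x_i,\ty_i)$ therefore satisfies $(1-\beta)\tilde R=L_{\tby-\beta\tbq}$. By linearity,
\begin{equation}\label{eq:split}
(1-\beta)(\tilde R-R)=(1-\beta)(L_{\by}-R)+L_{\tby-(1-\lambda)\by-\lambda\tbq}+(\lambda-\beta)\big(L_{\tbq-\hbp}+L_{\hbp-\by}\big).
\end{equation}

The variable $Z_1=\sup_h|L_{\by}(h)-R(h)|$ is small, because $D\sim\CP^n$. The variable $Z_2=\hn{\tby-(1-\lambda)\by-\lambda\tbq}$ is also small, because given $(D,\bz)$ the pairs $(x_i,\ty_i)$ are independent and $\tby$ has mean $(1-\lambda)\by+\lambda\tbq$. With $V$ from Lemma \ref{lem:shuffle}, the sum $W=Z_1+Z_2+V$ has $\|W\|_{2k}\le8\eta$. Since $\tih$ minimizes $\tilde R$, and $1-\beta$ and $|\beta-\lambda|$ are at most one, \eqref{eq:split} gives
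\begin{equation}\label{eq:pointwise}
R(\tih)-\inf_hR(h)\le2\sup_h|\tilde R(h)-R(h)|\le\frac{2W}{1-\beta}+\frac{2|\beta-\lambda|}{1-\beta}\big(2\phi+\hn{\tbq-\hbp}\big).
\end{equation}

Now take expectations given $\CG$. For either choice of $\CG$ we have $\E[\,|z_{y,c}|\mid\CG]=\sigma/n_c$. So when all clusters in $D$ have size at least $s$, Lemma \ref{lem:clip} gives
\[
\E\big[\hn{\tbq-\hbp}\mid\CG\big]\le2K\tau+\frac{2K\sigma}{s}.
\]
Also $\|\E[W\mid\CG]\|_{2k}\le8\eta$, so Markov's inequality gives
\[
\Pr\big[\E[W\mid\CG]>16\eta\big]\le2^{-2k}\le\gamma.
\]
Finally, $k\le d+\log\frac1\gamma$, so $\eta\le(C_0+1)\sqrt{(d+\log\frac1\gamma)/n}$. Substituting these bounds into the conditional expectation of \eqref{eq:pointwise} proves the theorem with $C=32(C_0+1)$.
\end{proof}

\end{document}
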